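\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Clickbait vs.\ Ratings: How Much Noisy Feedback a Platform Needs When Engagement Can Be Gamed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engagement is plentiful, but creators can inflate it with clickbait. Ratings of quality are harder to game, but they are scarce and noisy. We add Gaussian ratings with variance $\sigma^2$ to the creator competition model of Immorlica, Jagadeesan and Lucier, and we determine how many a platform needs. First, we give a recommendation policy under which using no clickbait is a dominant strategy. Our main result concerns the linear version of the model, with $P$ creators of privately known quality and a gaming cost $\gamma$. In the worst case over priors, bringing user welfare within $\eps$ of the best ungamed content takes
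\[
\Big(\frac13+o(1)\Big)\frac{\sigma^2}{\eps^2}\,\ln^2\min\Big\{P,\frac1{\gamma\eps}\Big\}
\]
ratings \emph{in total}, in expectation, as $\eps\to0$ and the logarithm grows. The lower bound covers every policy without payments and every equilibrium. By comparison, selecting content from ratings alone takes order $P/\eps^2$ ratings. Finally, suppose that identical creators choose their quality and that all users accept ungamed content. We show that $O(\ln^2P/\eps^2)$ ratings then give, at every symmetric equilibrium, quality at most $\eps$ below that of a platform that observes quality directly.
\end{abstract}

\section{Introduction}

A platform that ranks content by engagement rewards anything that raises engagement. Immorlica, Jagadeesan and Lucier \cite{IJL} (henceforth IJL) study the consequences in a game where creators choose both \emph{quality} and \emph{gaming tricks}. At equilibrium, engagement-based optimization can leave users worse off than random recommendations. With heterogeneous users, it can also drive quality toward zero. Their benchmark, \emph{investment-based optimization}, ranks by quality itself, which a platform usually cannot observe.

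IJL suggest that a platform might approximate this benchmark with sparse feedback on quality, and they leave the idea open. The obstacle is scale. Finding an item within $\eps$ of the best among $P$ items from noisy ratings takes order $P/\eps^2$ ratings \cite{EMM,MT}, so a typical upload must be rated many times. Using engagement to decide what to rate seems not to help, because creators can game their way onto the list. We therefore ask:
\begin{quote}
\textit{When creators can game engagement, how many ratings does a platform need to recommend near-best content? Can it remove the incentive to game altogether?}
\end{quote}

We show that the required number grows as the \emph{square of the logarithm} of the number of creators. The platform treats an item's engagement as a claim about its quality. It uses ratings to check claims, and it mostly checks items that are about to be recommended. Throughout, creators know their own quality, the platform commits to its policy and makes no payments, and being rated does not count as exposure.

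\begin{itemize}[leftmargin=*]
\item \textbf{Eliminating gaming.} We introduce \emph{audit races} (Section~\ref{sec:race}). In an audit race, any amount of gaming lowers a creator's chance of being recommended, whatever the other creators do. When nobody games, the simplest race recommends content within $\eps$ of the best quality using at most $(1+\sigma\ln P/\eps)^2$ ratings, both in expectation (Theorem~\ref{thm:race}).

\item \textbf{The exact number of ratings.} For IJL's linear example with privately known qualities, we find the worst-case number of ratings, including its leading constant (Theorem~\ref{thm:main}). The lower bound allows arbitrary adaptive policies, arbitrary messages from creators, and equilibria in which creators game. The constant $1/3$ is attained by a race with one parameter tuned to the prior. A race that ignores the prior attains the constant $1$. The gaming cost matters only through the effective number of competitors, $\min\{P,1/(\gamma\eps)\}$.

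\item \textbf{Quality at equilibrium.} We then let identical creators choose their quality, as in IJL, and assume that all user types accept ungamed content. With $O(\ln^2P/\eps^2)$ ratings, consumed quality at every symmetric equilibrium is at most $\eps$ below that of investment-based optimization (Theorem~\ref{thm:equilibrium}).
\end{itemize}

Section~\ref{sec:extensions} extends the simplest race to bounded ratings of unknown distribution and to personalized recommendations.

\subsection{Related Work}

Our work draws on research on \textit{creator competition}, \textit{allocation with verification}, and \textit{sequential sampling}.

\paragraph{Creator competition.} Models of creators who respond to a recommender include \cite{BT,JGS,GHS}. We use the model of IJL \cite{IJL}, which separates quality from gaming. Milli, Pierson and Garg \cite{MPG} study how to weight behavioral signals that differ in value, noise and gameability. The closest remedy for clickbait is that of Kleine Buening et al.\ \cite{KSDX}. Their bandit algorithm uses post-click rewards to discipline strategically chosen click rates, with regret $\widetilde O(\sqrt{PT})$ over $T$ rounds. In their model, feedback comes from the same recommendations that creators compete for. In ours, ratings are a separate resource, and we count them.

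\paragraph{Allocation with verification.} Ben-Porath, Dekel and Lipman \cite{BDL} allocate one good without money when a report can be checked perfectly at a cost. One such check suffices to select the best agent. Fotakis, Tzamos and Zampetakis \cite{FTZ} combine exponential weights with perfect checks in a voting problem. They show that the number of agents to be checked is logarithmic in the number of outcomes. Their lower bound, like ours, uses a ladder of increasingly rare levels. Mylovanov and Zapechelnyuk \cite{MZ} derive shortlisting under limited penalties. Imperfect verification is studied in \cite{CESY,BK,MWB}. Dai, Blanchard and Jaillet \cite{DBJ} use $O(P^3\log T)$ audits in a repeated allocation problem and also consider imperfect audits. In our problem a small lie is almost undetectable, and the precision of each check must be bought with samples. We are not aware of an earlier determination of the resulting sample complexity, even up to constants.

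\paragraph{Sequential sampling.} Our audit is a sequential test in the style of Wald \cite{Wald}. Repeating a random proposal until one is accepted is the idea behind the Bernoulli races of Dughmi et al.\ \cite{DHKN}. Our simplest race samples from the exponential mechanism \cite{McT}. The summation by parts in our lower bound parallels the proof of the van Trees inequality \cite{GL}. Theorem~\ref{thm:equilibrium} is a quantitative instance of the principle that contests with little noise behave like all-pay auctions \cite{Ewerhart}.

\section{Model}\label{sec:model}

There are $P\ge2$ creators. Each produces one item $w=(q,g)\in\mathbb R_{\ge0}^2$, where $q$ is its quality and $g$ is its level of gaming.

\subsection{Costs, Utility, Engagement, and Ratings}

\paragraph{Creator costs.} Creator $i$ pays $c_i(q,g)$, which is nondecreasing in $g$.

\paragraph{User utility.} A user has a type $t$ drawn from a finite set $\mathcal T$. The utility $u(w,t)$ increases in $q$ and decreases in $g$. An item is \emph{acceptable} to type $t$ if $u(w,t)\ge0$.

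\paragraph{Engagement.} Engagement $M(q,g)$ is strictly increasing in both arguments. We measure it in units of quality, so that $M(q,0)=q$. This is a rescaling whenever the platform knows the map $q\mapsto M(q,0)$ and that map is continuous and unbounded. We write $m_i=M(w_i)$. The \emph{inflation} of item $i$ is $\theta_i=m_i-q_i\ge0$, and it is zero exactly when $g_i=0$.

\paragraph{Ratings.} The platform can request a rating of any item, for example from a survey panel. Each rating of item $i$ is an independent draw from $\mathcal N(q_i,\sigma^2)$, where $\sigma>0$ is known. We write $n$ for the total number of ratings requested.

\subsection{Timing and Interaction}

The platform first commits to a policy. The game then has three stages.
\begin{enumerate}[leftmargin=*,label=\textbf{Stage \arabic*:}]
\item Creators simultaneously choose their content. They also send messages if the policy asks for them.
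\item The platform sees the messages, the engagements $m_i$, and which items are acceptable to which types. It requests ratings adaptively, and it may randomize. It then recommends at most one item to each type. If it never stops, it recommends nothing.
\item A user arrives and consumes the recommended item if it is acceptable.
\end{enumerate}
A creator's payoff is the probability that their item is consumed, minus their cost. \emph{User welfare} $\mathrm{UW}$ is the expected utility from consumption, counting $0$ when nothing is consumed.

\subsection{Running example}

\begin{example}[The linear model of IJL]\label{ex:linear}
Engagement is $M(q,g)=q+g$. Utility is $u(w,t)=\alpha+q-g/t$, where $t>0$ is the user's tolerance for gaming. We take the baseline utility $\alpha$ to be positive. Gaming costs $\gamma g$, where $\gamma\in[0,1)$. When quality is a choice, it costs $q$.
\end{example}

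\section{Eliminating gaming with audits}\label{sec:race}

\subsection{Auditing one item}

An audit compares an item's ratings with its engagement.

\begin{definition}[Audit of strength $a>0$]
Request ratings $Y_1,Y_2,\dots$ of item $i$ one at a time, and let
\[
B(k)=1+\sum_{j\le k}\frac{Y_j-m_i}{\sigma},\qquad k=0,1,2,\dots
\]
Join consecutive values by independent standard Brownian bridges, which the platform generates itself. The item \emph{passes} if the path reaches $1+\sigma a$ before $0$. It \emph{fails} if the path reaches $0$ first.
\end{definition}

The bridges remove overshoot, which makes the following formulas exact.

\begin{lemma}\label{lem:audit}
An item with $m_i-q_i=\theta$ passes with probability $r(a,\theta)/(1+\sigma a)$, where $r(a,\theta)>0$ and:
\begin{enumerate}[label=(\roman*)]
\item $r(a,0)=1$, and $r(a,\theta)<e^{-a\theta}$ for every real $\theta\ne0$;
\item $r(a,\theta)$ is nonincreasing in $a$ for every $\theta\ge0$.
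\end{enumerate}
If $\theta=0$, the audit uses at most $1+\sigma a$ ratings in expectation.
\end{lemma}

\subsection{The audit race}

Let $\Lambda:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, and let $A(d)=\int_0^d\Lambda(y)\,dy$. The \emph{deficit} of item $i$ is $d_i=\max_jm_j-m_i$.

\begin{definition}[Audit race with schedule $\Lambda$]
In each round, draw an item $i$ with probability proportional to $(1+\sigma\Lambda(d_i))e^{-A(d_i)}$. Audit it at strength $\Lambda(d_i)$ with fresh ratings. The first item to pass wins and is recommended to all users. An item that fails may be drawn again.
\end{definition}

\begin{theorem}\label{thm:race}
Every audit race has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Fix any content of the other creators, any $q\ge0$ and any $g>0$. A creator wins with strictly smaller probability under $(q,g)$ than under $(q,0)$. Thus $(q,0)$ gives at least as high a payoff as $(q,g)$.
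\item If nobody games, item $i$ wins with probability $x_i=e^{-A(d_i)}/\sum_je^{-A(d_j)}$, and
\[
\E[n]\le\sum_ix_i\big(1+\sigma\Lambda(d_i)\big)^2 .
\]
\item If nobody games and $\Lambda\equiv a$, the winner's expected quality is at least $\max_iq_i-(\ln P)/a$, and $\E[n]\le(1+\sigma a)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Take $\Lambda\equiv a$. Inflating engagement by $\theta$ multiplies an item's odds of being drawn by $e^{a\theta}$. By Lemma~\ref{lem:audit}, it multiplies the item's chance of passing by less than $e^{-a\theta}$. Without gaming, the race lasts $1+\sigma a$ rounds on average, and a round uses at most $1+\sigma a$ ratings on average. Appendix~\ref{app:race} gives the proof for all schedules.
\end{proof}

The race needs no knowledge of costs or of the distribution of quality, and it works even when gaming is free. It also need not learn much about most items. For fixed $\eps$ and large $P$, the race with $a=(\ln P)/\eps$ leaves almost every item unrated.

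\section{The number of ratings that a platform needs}\label{sec:main}

We now ask whether any policy can use fewer ratings. Consider Example~\ref{ex:linear} with a single type $t$, and let creators differ in ability. The vector $(q_1,\dots,q_P)$ is drawn from a commonly known prior with bounded support. Creator $i$ privately observes $q_i$ and chooses $g_i$ at cost $\gamma g_i$.

The \emph{regret} of a policy at a possibly mixed Bayes--Nash equilibrium is
\[
\alpha+\E[\max_iq_i]-\mathrm{UW}.
\]
This is the welfare lost relative to showing the best item with no gaming. For a given prior, take the infimum of $\E[n]$ over all policies and equilibria with regret at most $\eps$. Let $K(\eps,P,\gamma)$ be the supremum of this quantity over priors. The definition favors the platform, which knows the prior and selects the equilibrium.

\begin{theorem}\label{thm:main}
Fix $\alpha,t,\sigma>0$, and let $\ell=\ln\min\{P,1/(\gamma\eps)\}$, with $1/0=\infty$. Along any sequence of parameters $(\eps,P,\gamma)$ with $\eps\to0$ and $\ell\to\infty$,
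\[
K(\eps,P,\gamma)=\Big(\frac13+o(1)\Big)\frac{\sigma^2\ell^2}{\eps^2}.
\]
More precisely:
\begin{enumerate}[label=(\alph*)]
\item There is a prior with independent qualities under which every policy and equilibrium with regret at most $\eps$ has $\E[n]\ge(\frac13-o(1))\sigma^2\ell^2/\eps^2$.
\item For every prior, some policy has regret at most $\eps$ and $\E[n]\le(\frac13+o(1))\sigma^2\ell^2/\eps^2$. The $o(1)$ term does not depend on the prior.
\item One policy that does not use the prior has regret at most $\eps$ and $\E[n]\le(1+o(1))\sigma^2\ell^2/\eps^2$ for every vector of qualities.
\end{enumerate}
In (b) and (c), the guarantees hold when nobody games, and this is an equilibrium for every vector of qualities. If $\gamma\eps P\le1$, not gaming is a dominant strategy.
\end{theorem}

\begin{proof}[Proof sketch]
To single out the best of $P$ creators, the chance of winning must grow by a factor of about $P$ over a quality range of about $\eps$. Its logarithm must therefore have slope about $(\ln P)/\eps$. Only ratings stop a slightly worse creator from copying a better one, and $n$ ratings sustain a slope of only about $\sqrt n/\sigma$. This explains the square.

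For (a), we build a ladder of qualities in which each level can imitate the next. We add the incentive constraints with suitable weights. The Fisher information in the ratings then bounds the sum.

For (b), a constant schedule is wasteful. A winner with a large deficit already causes regret, so it should use fewer ratings. We take $\Lambda(d)$ roughly proportional to $\sqrt{D-d}$, which equalizes a weighted sum of the two losses across deficits in $[0,D]$.

When gaming is costly, we first form a randomized shortlist of roughly $1/(\gamma\eps)$ items. A marginal place on this list is worth less than the gaming needed to get it. The full proof is in Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:main} has two consequences for platform design. First, engagement is valuable even when it can be gamed for free, since it reduces the dependence on $P$ from linear to $\ln^2P$. Second, making gaming costlier is a weak substitute for ratings. It has no first-order effect until $\gamma$ exceeds $1/(\eps P)$, and beyond that point it acts only inside the logarithm.

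\section{Performance at equilibrium when creators choose quality}\label{sec:equilibrium}

We return to IJL's game, in which identical creators choose both $q$ and $g$ at cost $c(q,g)$. As they do, we assume that $C(q)=c(q,0)$ is continuously differentiable and unbounded, with $C(0)=0$ and $C'>0$. We also assume that $u((0,0),t)\ge0$ for every $t\in\mathcal T$. Let $\bar q=C^{-1}(1)$ and $\bar c=\max_{[0,\bar q]}C'$.

Under these assumptions, investment-based optimization has a symmetric equilibrium in which nobody games and each quality has distribution function $C^{1/(P-1)}$ on $[0,\bar q]$ \cite[Theorem~12]{IJL}. The consumed quality $q^{\mathrm I}$ then has distribution function $C^{P/(P-1)}$.

\begin{theorem}\label{thm:equilibrium}
Under the assumptions above, consider the race with $\Lambda\equiv a$. A symmetric mixed equilibrium exists. In every Nash equilibrium, nobody games and $\E[n]\le(1+\sigma a)^2$. In every symmetric equilibrium, the consumed quality $q^{\mathrm R}$ satisfies
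\[
\E f(q^{\mathrm R})\ \ge\ \E f(q^{\mathrm I})-\frac{\ln P+6+4\bar c\bar q}{a}
\]
for every nondecreasing $1$-Lipschitz function $f$ on $[0,\bar q]$.
\end{theorem}

\begin{proof}[Proof sketch]
Theorem~\ref{thm:race} reduces the game to a contest in quality with Gumbel noise of scale $1/a$. A first-order condition at the lowest quality played shows that profits are $O(1/a)$. Since no deviation is profitable, the winning quality cannot be much lower than in the noiseless contest. See Appendix~\ref{app:equilibrium}.
\end{proof}

Without gaming, welfare and engagement are increasing functions of quality. The theorem therefore covers all three of IJL's performance measures, up to their Lipschitz constants.

For instance, take Example~\ref{ex:linear} with any finite type space and $a=(\ln P+10)/\eps$. At every symmetric equilibrium, expected consumed quality is at least $P/(2P-1)-\eps$, and welfare is at least $\alpha+P/(2P-1)-\eps$. Random recommendations give welfare $\alpha$, and engagement-based optimization gives less than $\alpha$ for homogeneous users \cite[Theorem~9]{IJL}. IJL also give an instance with two creators and $N$ types in which engagement-based optimization yields quality at most $1/N$ \cite[Proposition~6]{IJL}. On that instance, the race yields at least $2/3-\eps$.

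\section{Extensions}\label{sec:extensions}

\paragraph{Ratings that respond to gaming.} In Example~\ref{ex:linear}, suppose that a rating $Y$ has mean $q+\rho g$ for a known $\rho<1$. The platform knows $m=q+g$, so observing $Y$ is equivalent to observing
\[
\frac{Y-\rho m}{1-\rho}\sim\mathcal N\Big(q,\frac{\sigma^2}{(1-\rho)^2}\Big).
\]
Theorems~\ref{thm:race}--\ref{thm:equilibrium} thus hold for this example with $\sigma/(1-\rho)$ in place of $\sigma$. The case $\rho=-1/t$ describes ratings that measure the utility of a type-$t$ user.

\paragraph{An unknown engagement function.} In the race with $\Lambda\equiv a$, the platform can replace $m_i$ by a number that creator $i$ announces. Item $i$ then wins with probability proportional to $e^{am_i}r(a,m_i-q_i)$. By Lemma~\ref{lem:audit}(i), this is uniquely maximized at $m_i=q_i$. Truthful announcements are therefore dominant, and the platform need not know $M$.

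\paragraph{An unknown rating distribution.} The order of the upper bound does not depend on Gaussian noise.

\begin{proposition}\label{prop:bounded}
Suppose that qualities and engagements lie in $[0,1)$. Suppose that ratings of item $i$ are independent draws from an unknown distribution on $[0,1]$ with mean $q_i$. For each integer $a\ge1$, there is a policy under which gaming never raises a creator's chance of winning, whatever the others do. If nobody games, the winner's expected quality is at least $\max_iq_i-(\ln P)/a$, and $\E[n]=a(a+1)$.
\end{proposition}

\paragraph{Personalization and creators who game anyway.} Let each item be acceptable to an arbitrary set of types, which may depend on its creator's topic. We assume only that gaming never enlarges this set. We also address a weakness of the basic race: a creator who games against their own interest can make it run for a long time.

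Fix $a>0$ and $\zeta\in(0,1)$. The \emph{personalized race} gives item $i$ a Poisson clock of rate $(1+\sigma a)e^{am_i}$. When the clock rings, the item is audited at strength $a$, provided that some unserved type accepts it. If it passes, it is recommended to all such types. If it fails, it is retired with probability $\zeta/(1+\sigma a)$. The race ends when no unserved type accepts a remaining item.

\begin{proposition}\label{prop:personal}
The personalized race has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Whatever the others do, gaming never raises the probability that a creator's item is consumed.
\item For any content, each item is audited at most $(1+\sigma a)/\zeta$ times in expectation.
\item Suppose that nobody games. Then each type's recommendation is distributed as follows. Keep each item independently with a common probability of at least $1-\zeta$, and choose among the kept acceptable items, if any, with weights $e^{aq_i}$. Moreover, $\E[n]$ is at most $(1+\sigma a)^2$ times the expected number of distinct items recommended.
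\end{enumerate}
\end{proposition}

The rating budget thus scales with the number of items shown. Both propositions are proved in Appendix~\ref{app:extensions}.

\section{Discussion}

IJL showed that optimizing engagement can hurt users once creators respond to it. We showed that a small amount of noisy feedback removes the incentive to game (Theorem~\ref{thm:race}) and nearly restores the incentive to invest (Theorem~\ref{thm:equilibrium}). For the linear model with private qualities, we determined how small that amount can be (Theorem~\ref{thm:main}).

The results have limits. The bounds on ratings hold in expectation and at equilibrium. We consider unilateral deviations by creators who know their own quality, and a weak creator's incentive not to game is small in absolute terms. It therefore matters that being rated brings no benefit of its own. The lower bound concerns creators of differing quality, and identical creators with known costs may need fewer ratings. We do not know whether a policy that ignores the prior can attain the constant $1/3$ for every vector of qualities.

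\appendix

\section{Proofs for Section~\ref{sec:race}}\label{app:race}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
Let $b=1+\sigma a>1$ and $v=\theta/\sigma$. The path $B$ is a Brownian motion with unit variance and drift $-v$, started at $1$. If $\tau$ is its exit time from $(0,b)$, the audit uses $\lceil\tau\rceil\le\tau+1$ ratings.

If $v=0$, optional stopping for $B(y)$ and $B(y)^2-y$ gives the pass probability $1/b$ and $\E\tau=b-1$. This proves that $r(a,0)=1$ and gives the bound on ratings.

If $v\ne0$, optional stopping for $e^{2vB(y)}$ gives the pass probability $(e^{2v}-1)/(e^{2vb}-1)$. Hence
\[
r(a,\theta)=b\,\frac{e^{2v}-1}{e^{2vb}-1}=e^{-a\theta}\,\frac{b\sinh v}{\sinh(bv)}.
\]
Part (i) follows from $\sinh(b|v|)>b\sinh|v|$. Part (ii) follows because $b/(e^{2vb}-1)$ decreases in $b$ when $v>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:race}]
Let $Z=\sum_j(1+\sigma\Lambda(d_j))e^{-A(d_j)}$. The rounds are independent and identically distributed. In each round, item $j$ is drawn and passes with probability $e^{-A(d_j)}r(\Lambda(d_j),\theta_j)/Z>0$. So the race ends almost surely, and the winning probabilities are proportional to these numbers.

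\emph{Part (a).} Fix the content of all creators other than $i$, and let $m^*=\max_{j\ne i}m_j$. Write $d_j(y)$ for the deficit of item $j$ when item $i$ has engagement $y$. Define
\[
\Omega(y)=\frac{e^{-A(d_i(y))}}{\sum_{j\ne i}e^{-A(d_j(y))}\,r\big(\Lambda(d_j(y)),\theta_j\big)}.
\]
Let $m=M(q,g)>q$ and $a=\Lambda(d_i(m))$. The odds that $i$ wins are $\Omega(q)$ under $(q,0)$ and $\Omega(m)\,r(a,m-q)$ under $(q,g)$.

We claim that $\ln\Omega$ grows at rate at most $a$ on $[q,m]$. Where $y\le m^*$, the denominator is constant, and the rate is $\Lambda(m^*-y)$. This is at most $a$, because $m^*-y\ge d_i(m)$.

If $m>m^*$, we must also consider $y\in[m^*,m]$. In this case $a=\Lambda(0)$, the numerator is $1$, and $d_j(y)=y-m_j$. Each factor $e^{-A(y-m_j)}$ falls at logarithmic rate at most $\Lambda(0)$. Each factor $r(\Lambda(y-m_j),\theta_j)$ is nondecreasing in $y$, by Lemma~\ref{lem:audit}(ii). This proves the claim.

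Thus $\Omega(m)\le e^{a(m-q)}\Omega(q)$, and Lemma~\ref{lem:audit}(i) gives $\Omega(m)\,r(a,m-q)<\Omega(q)$. Gaming also cannot lower the cost or make the item acceptable to more types. The payoff comparison follows.

\emph{Part (b).} Without gaming, every factor $r$ equals $1$, which gives the formula for $x_i$. The expected number of rounds is $Z/\sum_je^{-A(d_j)}$. A round uses at most $\sum_j(1+\sigma\Lambda(d_j))^2e^{-A(d_j)}/Z$ ratings in expectation. Wald's identity gives the bound.

\emph{Part (c).} Some deficit is zero, so $x_i\le e^{-ad_i}$. Hence $a\sum_ix_id_i\le\sum_ix_i\ln(1/x_i)\le\ln P$. The bound on ratings is part (b).
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Shortlisting when gaming is costly}

The \emph{$(N,\lambda)$-shortlist} adds independent noise $U_j$, uniform on $[0,1/\lambda]$, to each $m_j$. It keeps the $N$ items with the largest sums. The race is then run on these items, using their unperturbed engagements.

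\begin{lemma}\label{lem:shortlist}
In the setting of Section~\ref{sec:main}, suppose that $2\le N<P$, $\Lambda(0)\le\lambda$ and $\gamma N\ge e\lambda$. Under the shortlist followed by the race, not gaming is an equilibrium for every vector of qualities. At this equilibrium, the best quality on the shortlist is at least $\max_jq_j-1/\lambda$.
\end{lemma}

\begin{proof}
Suppose that the creators other than $i$ do not game, and condition on their noise. Let $v$ be the $N$th largest of the values $q_j+U_j$ for $j\ne i$. Up to a null event, item $i$ is shortlisted exactly when $q_i+g_i+U_i>v$. Its rivals are then the other $N-1$ items with the largest sums, which do not depend on $g_i$ or $U_i$.

Let $x$ be the probability that $i$ beats these rivals without gaming. Ungamed content is acceptable, so the payoff from not gaming is $x\,\Prob[q_i+U_i>v]$. By Theorem~\ref{thm:race}(a), the gain from choosing $g>0$ is at most
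\[
x\cdot\Prob[\,v-g<q_i+U_i\le v\,]-\gamma g .
\]
The probability here is at most $\lambda g$, and it is zero unless $q_i<v$.

If $q_i<v$, every rival has $q_j\ge v-1/\lambda>q_i-1/\lambda$. Since $\Lambda\le\lambda$, each rival's weight $e^{-A(d_j)}$ in the ungamed race is at least $1/e$ times that of $i$. Thus $x\le e/N$, and the gain is at most $g(e\lambda/N-\gamma)\le0$.

The last claim holds because the item with the largest $q_j+U_j$ is on the shortlist.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}

Assume that $\ell$ is large, and set
\[
N=\min\{P,\lceil\ell^2e^\ell\rceil\},\qquad \lambda=\frac{3\ln N}{\eps}.
\]
Since $e^\ell\le P$, we have $\ln N=(1+o(1))\ell$. Every schedule below satisfies $\Lambda(0)\le\lambda$.

If $N=P$, we run the race on all items, and not gaming is dominant by Theorem~\ref{thm:race}(a). This includes the case $\gamma\eps P\le1$. If $N<P$, then $e^\ell=1/(\gamma\eps)$, so $\gamma N\ge\ell^2/\eps\ge e\lambda$. We then use the $(N,\lambda)$-shortlist, and Lemma~\ref{lem:shortlist} applies. In both cases nobody games, and the regret is at most $\E\sum_ix_id_i+1/\lambda$. Here deficits are computed among the $N$ items in the race.

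\paragraph{Part (c).} Take $\Lambda\equiv a=(1+\ln N)/\eps\le\lambda$. By Theorem~\ref{thm:race}(c), the regret is at most $(\ln N)/a+1/\lambda\le\eps$. Moreover, $\E[n]\le(1+\sigma a)^2=(1+o(1))\sigma^2\ell^2/\eps^2$.

\paragraph{Part (b).} Let $L=\frac32\ln N$. For $D\in[\eps/2,3\eps]$, set $s=DL^{-2/3}\le D$ and
\[
\Lambda_D(d)=s^{-3/2}\sqrt{\max\{D-d,\,s\}}.
\]
Then $\Lambda_D(0)=L/D\le\lambda$. For every $d\ge0$,
\begin{equation}\label{eq:equalize}
d+s^3\Lambda_D(d)^2=\max\{D,\,d+s\}\le D+s+(d-D)_+ .
\end{equation}
We also have $A(D)\ge\frac23(D/s)^{3/2}=\ln N$, and $\Lambda_D=1/s$ on $[D,\infty)$. Since $x_i\le e^{-A(d_i)}$,
\begin{equation}\label{eq:tail}
\sum_ix_i(d_i-D)_+\le\frac1N\sum_{i:\,d_i>D}(d_i-D)e^{-(d_i-D)/s}\le s .
\end{equation}

Fix the prior. Let $R(D)$ be the regret under $\Lambda_D$, and let $\Psi(D)=\E\sum_ix_i\Lambda_D(d_i)^2$. Put $\omega=3L^{-2/3}=o(1)$. Combining \eqref{eq:equalize}, \eqref{eq:tail} and $1/\lambda\le D/L\le s$ gives
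\begin{equation}\label{eq:lagrange}
R(D)+\frac{D^3}{L^2}\Psi(D)\le(1+\omega)D .
\end{equation}
The function $R$ is nonnegative, and it is continuous by dominated convergence. By \eqref{eq:lagrange}, $R(\eps/2)\le\eps$.

If $R(3\eps)\le\eps$, choose $D=3\eps$. Then \eqref{eq:lagrange} gives $\Psi(D)\le(1+\omega)(\ln N)^2/(4\eps^2)$.

Otherwise, choose $D$ with $R(D)=\eps$. Using \eqref{eq:lagrange} and $\max_{y>0}(y-\eps)/y^3=4/(27\eps^2)$, we get
\[
\Psi(D)\le L^2\,\frac{(1+\omega)D-\eps}{D^3}\le\frac{4(1+\omega)^3L^2}{27\eps^2}=(1+\omega)^3\frac{(\ln N)^2}{3\eps^2}.
\]
In both cases, Theorem~\ref{thm:race}(b) and the Cauchy--Schwarz inequality give
\[
\E[n]\le\big(1+\sigma\sqrt{\Psi(D)}\big)^2\le\Big(\frac13+o(1)\Big)\frac{\sigma^2\ell^2}{\eps^2},
\]
uniformly over priors. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Fix $\eta\in(0,1/2)$. The $o(\cdot)$ terms below may depend on $\eta,\alpha,t,\sigma$. They do not depend on the policy or the equilibrium.

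\paragraph{Step 1: the prior.} Set
\[
N=\lfloor e^\ell\rfloor,\qquad
J=\Big\lfloor\frac{3(1-\eta)^2\ln N}{2\eta}\Big\rfloor,\qquad
H=\frac{3\eps}2,\qquad
\delta=\frac HJ,\qquad
\nu=\frac{H^3}{(\eta J)^2}.
\]
Then $N\le P$, $\gamma N\le1/\eps$ and $J\to\infty$. For $1\le k\le J$, define
\[
z_k=\eta\sqrt{k/J},\qquad
\beta_k=\frac{2\delta\sqrt{kJ}}{\eta},\qquad
p_k=\frac1{J\sqrt k}\prod_{j=1}^{k-1}(1-z_j).
\]
Let $p_+=\sum_{k=1}^Jp_k\le2/\sqrt J$ and $p_0=1-p_+$. Each of the first $N$ creators independently has \emph{level} $k\in\{0,\dots,J\}$, meaning quality $k\delta$, with probability $p_k$. All other creators have quality $0$. From now on, sums over $i$ range over the first $N$ creators.

Direct substitution gives
\begin{equation}\label{eq:identities}
\beta_kz_k=2k\delta,\qquad
\delta\beta_k=2\sqrt{\nu k\delta},\qquad
\beta_k\le\beta_J=\frac{2H}\eta,\qquad
\frac{\beta_J\delta^2}2=\eta\nu,
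\end{equation}
and
\begin{equation}\label{eq:recursion}
p_{k+1}\beta_{k+1}=(1-z_k)\,p_k\beta_k\qquad(1\le k<J).
\end{equation}

We have $\ln(1-z_j)\ge-z_j/(1-\eta)$ and $\sum_{j<J}z_j\le2\eta J/3\le(1-\eta)^2\ln N$. Therefore $Np_J\ge J^{-3/2}N^\eta\to\infty$. Some creator has level $J$ with probability $1-o(1)$, so
\begin{equation}\label{eq:max}
\E[\max_iq_i]=H-o(\eps).
\end{equation}

\paragraph{Step 2: welfare and information.} Fix a policy and an equilibrium. We may assume that $\E[n]<\infty$. Let $W_i$ indicate that item $i$ is consumed, so that $\sum_iW_i\le1$. Set $\bar g=t(2+2/\eta)H$, and define
\[
Q=\E\sum_iW_iq_i,\qquad \Gamma=\E\sum_iW_i\one[g_i>\bar g].
\]
The form of the utility function gives
\begin{equation}\label{eq:welfare}
\mathrm{UW}\le\alpha+Q-(2+2/\eta)H\,\Gamma .
\end{equation}
For small $\eps$ we have $\bar g+\delta\le t\alpha$. Every item with gaming at most $\bar g+\delta$ is then acceptable.

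Let $n_i$ be the number of ratings of item $i$, and let $S_i$ be the sum of $(Y-q_i)/\sigma^2$ over these ratings $Y$. Conditional on all qualities and Stage~1 choices, the partial sums form a martingale. Each rating of item $i$ adds conditional variance $1/\sigma^2$. Hence
\begin{equation}\label{eq:fisher}
\sum_i\E[S_i^2]=\sum_i\frac{\E[n_i]}{\sigma^2}\le\frac{\E[n]}{\sigma^2}.
\end{equation}

\paragraph{Step 3: each level can imitate the next.} Write $\E_{i,k}$ for the equilibrium expectation given that creator $i$ has level $k$. Let $V_i(k)=\E_{i,k}[W_i-\gamma g_i]$. Not gaming gives a nonnegative payoff, so $V_i(k)\ge0$.

Consider the following deviation at level $k-1$. Draw a gaming level $g_i$ and a message from the strategy of level $k$. Send that message, and use gaming $g_i+\delta$. The platform sees the same engagement and message as it would from level $k$. If $g_i\le\bar g$, the item is acceptable in both cases. By independence, the other creators' qualities and choices also have the same distribution in both cases.

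On the event $g_i\le\bar g$, the only difference is that ratings of item $i$ have a mean that is lower by $\delta$. When the policy stops, the likelihood ratio of the deviation with respect to level $k$ is
\[
\exp\Big(-\delta S_i-\frac{n_i\delta^2}{2\sigma^2}\Big)\ \ge\ 1-\delta|S_i|-\frac{n_i\delta^2}{2\sigma^2}.
\]
The policy has stopped whenever $W_i=1$. Since the deviation is not profitable,
\[
V_i(k-1)\ge\E_{i,k}\Big[W_i\one[g_i\le\bar g]\Big(1-\delta|S_i|-\frac{n_i\delta^2}{2\sigma^2}\Big)-\gamma g_i\Big]-\gamma\delta .
\]
Subtracting this from $V_i(k)$ gives, for $1\le k\le J$,
\begin{equation}\label{eq:ic}
V_i(k)-V_i(k-1)\le\E_{i,k}\Big[W_i\Big(\one[g_i>\bar g]+\delta|S_i|+\frac{n_i\delta^2}{2\sigma^2}\Big)\Big]+\gamma\delta .
\end{equation}
We now bound the weighted sum
\[
\Sigma=\sum_i\sum_{k=1}^Jp_k\beta_k\big(V_i(k)-V_i(k-1)\big)
\]
from both sides.

\paragraph{Step 4: an upper bound on $\Sigma$.} At level $k$, \eqref{eq:identities} and the AM--GM inequality give
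\[
\delta\beta_k|S_i|=2\sqrt{\nu q_i}\,|S_i|\le q_i+\nu S_i^2 .
\]
Multiply \eqref{eq:ic} by $p_k\beta_k$ and sum over $i$ and $k$. By \eqref{eq:identities} and \eqref{eq:fisher},
\begin{equation}\label{eq:upper}
\Sigma\le\frac{2H}\eta\,\Gamma+Q+(1+\eta)\frac{\nu\,\E[n]}{\sigma^2}+\gamma N\delta\beta_J .
\end{equation}
The last term is at most $(\delta/\eps)(2H/\eta)=o(\eps)$.

\paragraph{Step 5: a lower bound on $\Sigma$.} Collect the terms of $\Sigma$ by level. By \eqref{eq:identities} and \eqref{eq:recursion}, the coefficient of $V_i(k)$ for $1\le k<J$ is $p_k\beta_kz_k=2k\delta\,p_k$. The coefficient of $V_i(J)$ is $p_J\beta_J\ge2J\delta\,p_J$. The coefficient of $V_i(0)$ is $-p_1\beta_1$.

We have $V_i\ge0$ and $\sum_ip_0V_i(0)\le\E\sum_iW_i\le1$. Also $p_1\beta_1=2\delta/(\eta\sqrt J)=o(\eps)$ and $p_0\to1$. Hence
\[
\Sigma\ge2\sum_i\E\big[q_i(W_i-\gamma g_i)\big]-\frac{p_1\beta_1}{p_0}
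=2Q-2\sum_i\E[q_i\gamma g_i]-o(\eps).
\]
It remains to bound the gaming costs. Gaming of at most $\bar g$ contributes
\[
\sum_i\E\big[q_i\gamma g_i\one[g_i\le\bar g]\big]\le\gamma N\bar gHp_+=o(\eps),
\]
because $\gamma N\bar g\le\bar g/\eps=O(1)$ and $p_+\to0$. For larger gaming, note that almost every action played in equilibrium has a nonnegative expected payoff. That is, $\gamma g_i\le\E[W_i\mid q_i,g_i]$ almost surely. Thus
\[
\sum_i\E\big[q_i\gamma g_i\one[g_i>\bar g]\big]\le H\Gamma .
\]
Altogether,
\begin{equation}\label{eq:lower}
\Sigma\ge2Q-2H\Gamma-o(\eps).
\end{equation}

\paragraph{Step 6: conclusion.} Combining \eqref{eq:upper} and \eqref{eq:lower}, and then using \eqref{eq:welfare}, we obtain
\[
\mathrm{UW}-\alpha\le Q-(2+2/\eta)H\,\Gamma\le(1+\eta)\frac{\nu\,\E[n]}{\sigma^2}+o(\eps).
\]
If the regret is at most $\eps$, then \eqref{eq:max} gives $\mathrm{UW}-\alpha\ge\eps/2-o(\eps)$. Since $\eta J=(\frac32+o(1))(1-\eta)^2\ell$ and $H=3\eps/2$,
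\[
\E[n]\ge\Big(\frac12-o(1)\Big)\frac{\eps\,\sigma^2(\eta J)^2}{(1+\eta)H^3}
=\Big(\frac{(1-\eta)^4}{3(1+\eta)}-o(1)\Big)\frac{\sigma^2\ell^2}{\eps^2}.
\]
This holds for each fixed $\eta$. Letting $\eta\to0$ sufficiently slowly along the sequence proves (a). \qed

\section{Proofs for Section~\ref{sec:equilibrium}}\label{app:equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:equilibrium}]
Ungamed content is acceptable to every type. By Theorem~\ref{thm:race}(a), $(q,0)$ therefore strictly dominates $(q,g)$ for $g>0$. So nobody games in any equilibrium, and Theorem~\ref{thm:race}(c) bounds the ratings.

The remaining game has payoffs $e^{aq_i}/\sum_je^{aq_j}-C(q_i)$. Qualities above $\bar q$ are strictly dominated by $0$. A symmetric game with continuous payoffs on a compact interval has a symmetric mixed equilibrium \cite{BD}, which proves existence.

Fix a symmetric equilibrium with payoff $\pi\ge0$. Let $X(y)$ be the probability of winning with quality $y$. The function $X$ is smooth, and $X(y)\le C(y)+\pi$ for all $y\ge0$, with equality on the support of the equilibrium.

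\paragraph{Profits are small.} Let $y_0$ be the lowest point of the support. It maximizes $X-C$ on $[0,\infty)$, so $X'(y_0)\le C'(y_0)\le\bar c$. Let $x$ be the probability of winning with quality $y_0$, given the rivals' qualities. Then $x\le1/P\le1/2$ almost surely, so
\[
X'(y_0)=a\,\E[x(1-x)]\ge\frac a2X(y_0).
\]
Hence $\pi\le X(y_0)\le2\bar c/a$.

\paragraph{Removing the noise.} Let $G,G_1,\dots,G_P$ be independent standard Gumbel variables. The index that maximizes $q_i+G_i/a$ has the same conditional distribution as the winner of the race, so we may identify the two. Since $\Prob[|G|>z]\le2e^{-z}$, we have $\E|G|\le2$ and $\E\max_i|G_i|\le\ln P+2$.

Let $F$ be the distribution function of $q_i+G_i/a$. Then $X(y)=\E[F(y+G/a)^{P-1}]$. Shifting a distribution function by $z$ moves it by $|z|$ in $L^1(\mathbb R)$. Thus $\int|F^{P-1}-X|\le2/a$, and
\[
\int_0^{\bar q}\big(F^{P-1}-C\big)_+\le\frac2a+\pi\bar q\le\frac{2+2\bar c\bar q}a .
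\]
The map $z\mapsto z^{P/(P-1)}$ is increasing and $2$-Lipschitz on $[0,1]$. Therefore
\[
\int_0^{\bar q}\big(F^P-C^{P/(P-1)}\big)_+\le\frac{4+4\bar c\bar q}a .
\]
The variable $\max_i(q_i+G_i/a)$ has distribution function $F^P$, and it differs from $q^{\mathrm R}$ by at most $\max_i|G_i|/a$. So the distribution function $F^{\mathrm R}$ of $q^{\mathrm R}$ satisfies $\int|F^{\mathrm R}-F^P|\le(\ln P+2)/a$.

Finally, $0\le f'\le1$ almost everywhere, and so
\[
\E f(q^{\mathrm I})-\E f(q^{\mathrm R})
=\int_0^{\bar q}f'\cdot\big(F^{\mathrm R}-C^{P/(P-1)}\big)
\le\frac{\ln P+6+4\bar c\bar q}a .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:extensions}}\label{app:extensions}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
We replace the audit by a walk on the integers that starts at $1$. After a rating $Y$, the walk steps up with probability $(1+Y-m_i)/2$ and steps down otherwise. The item passes at $a+1$ and fails at $0$.

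The steps are independent, take values $\pm1$, and have mean $-\theta_i$. Let $\xi=(1+\theta_i)/(1-\theta_i)\ge e^{2\theta_i}$. By the gambler's ruin formula and the AM--GM inequality, the pass probability is
\[
\frac1{1+\xi+\dots+\xi^a}\le\frac{\xi^{-a/2}}{a+1}\le\frac{e^{-a\theta_i}}{a+1},
\]
with equality when $\theta_i=0$.

Draw items with probabilities proportional to $e^{am_i}$ until one passes. Item $i$ wins with probability proportional to $e^{am_i}$ times its pass probability. This product depends only on item $i$, and for fixed $q_i$ it is largest at $\theta_i=0$.

Without gaming, there are $a+1$ rounds on average, and each uses $a$ ratings on average. The winner is drawn with weights $e^{aq_i}$, so the quality bound follows as in Theorem~\ref{thm:race}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:personal}]
Generate all clock rings, audit outcomes and retirement coins in advance, including those that the race skips. Let $h_i=r(a,\theta_i)/(1+\sigma a)$. By Poisson thinning, the passes and retirements of item $i$ form independent Poisson processes with rates
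\[
e^{am_i}r(a,\theta_i)\qquad\text{and}\qquad\zeta e^{am_i}(1-h_i).
\]
Let $T_i$ be the time of the first pass if it precedes the first retirement, and let $T_i=\infty$ otherwise. These times are independent across items. An audit is skipped only when every type that accepts the item has been served. So each type receives the acceptable item with the smallest finite $T_i$, if there is one.

\emph{Part (a).} Fix $q_i$. By Lemma~\ref{lem:audit}(i), gaming lowers the pass rate and raises the retirement rate. It therefore makes $T_i$ stochastically larger. It also adds no type that accepts the item.

\emph{Part (b).} An item is not audited again after it passes or is retired. Each audit has one of these outcomes with probability at least $\zeta/(1+\sigma a)$.

\emph{Part (c).} Without gaming, the two rates are $e^{aq_i}$ and $\zeta'e^{aq_i}$, where $\zeta'=\zeta\sigma a/(1+\sigma a)$. Thus $T_i$ is finite with probability $1/(1+\zeta')\ge1-\zeta$. Given that it is finite, it is exponential with rate $(1+\zeta')e^{aq_i}$. This gives the stated distribution.

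Given the past, each audit that is carried out passes with probability $1/(1+\sigma a)$ and uses at most $1+\sigma a$ ratings in expectation. Hence $\E[n]$ is at most $(1+\sigma a)^2$ times the expected number of passes. Each pass adds one new item to the set of recommended items.
\end{proof}

\end{document}
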